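# Smoothness Thresholds for Strong Convergence of Two Extragradient Methods with Odd Mappings and Quasi-Periodic Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel-extragradient and cyclic-extragradient algorithms converge weakly to a common solution of a monotone Lipschitz variational inequality and the fixed point problems of finitely many strict pseudo-contractions. We ask when they converge strongly, given that the constraint set is symmetric, the mappings are odd, and the parameters stay in the usual ranges and are quasi-periodic with $d$ frequencies. The answer depends on the smoothness of the parameters as functions on the torus. For one irrational frequency with irrationality exponent $\mu$, the critical Hölder exponent is exactly $1/(\mu-1)$. For almost every vector of $d$ frequencies it is exactly $d$. A finite order of smoothness suffices for all frequency vectors at once, but this order is exponential in $d$: it lies between $2^d/(ed)$ and $5(d+2)3^d$. All the counterexamples are linear.

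*2020 Mathematics Subject Classification:* 47J25, 47H09, 47J20, 11J13.

*Key words and phrases:* Strict pseudo-contraction, Variational inequality, Extragradient algorithm, Odd mapping, Quasi-periodic parameters, Strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. Let $A:C\to H$ be monotone and $k$-Lipschitz continuous, and put
$$\Omega=\{u\in C:\langle Au,v-u\rangle\ge0\ \text{ for all } v\in C\}.$$

**Definition 1.1.** Let $0\le\kappa<1$. A mapping $S:C\to C$ is a *$\kappa$-strict pseudo-contraction* if $B=I-S$ satisfies
$$\langle Bx-By,x-y\rangle\ge\tfrac{1-\kappa}{2}\|Bx-By\|^2,\quad\forall x,y\in C.\tag{1.1}$$

Given such mappings $S_1,\dots,S_N$, with fixed point sets $F(S_i)$, the problem is to find a point of $F=\bigcap_iF(S_i)\cap\Omega$. Building on Acedo and Xu [1] and on Nadezhkina and Takahashi [14], Ceng, Petruşel, Lee and Wong [6] studied the scheme
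$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ t_n=P_C(x_n-\lambda_nAy_n),\\ x_{n+1}=\alpha_nt_n+(1-\alpha_n)\sum_{i=1}^N\lambda_i^{(n)}S_it_n,\end{cases}\tag{1.2}$$
where $x_0\in C$ and the weights $\lambda_i^{(n)}\ge0$ have sum one. Throughout we assume that
$$\{\lambda_n\}\subset[a,b]\subset(0,1/k),\qquad\{\alpha_n\}\subset[\alpha,\beta]\subset(\kappa,1).\tag{1.3}$$
We call (1.2) the *parallel-extragradient algorithm* if $\inf_{i,n}\lambda_i^{(n)}>0$, and the *cyclic-extragradient algorithm* if $\lambda_i^{(n)}=1$ whenever $i\equiv n\pmod N$.

**Theorem 1.1** ([6, Theorems 3.1 and 4.1]). *If $F\neq\emptyset$, both algorithms converge weakly to a point of $F$.*

The lower bound on the weights is absent from the statement of [6, Theorem 3.1], but its proof uses it. To obtain strong convergence, [6, Section 5] adds further projections and a hypothesis on the iterates. Without some change, strong convergence can fail even for constant parameters, by the examples of Genel and Lindenstrauss [8] and Hundal [10]. Symmetry is a classical way to exclude such examples.

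**Theorem 1.2** (Baillon, Bruck and Reich [2]). *If $C=-C$ and $T:C\to C$ is odd, nonexpansive and asymptotically regular, then $\{T^nx\}$ converges strongly for each $x\in C$.*

For one linear mapping, Bauschke and Gao [4] allowed the relaxation parameter to vary. Their result was recently sharpened.

**Theorem 1.3** (Bartz, Bauschke and Gao [3]). *If $T:H\to H$ is linear and nonexpansive, $\alpha_n\in[0,1]$ and $\sum\alpha_n(1-\alpha_n)=\infty$, then the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$ converges strongly.*

Dao, Tam and Truong [7] have a corresponding result for a splitting scheme with linear operators. The proof of Theorem 1.3 uses the fact that the steps commute, which fails for (1.2). Products of finitely many orthogonal projections converge strongly if each factor recurs with bounded gaps (Sakai [16]), but need not do so otherwise (see [12]). Sakai calls such orders quasi-periodic. We use the word in its dynamical sense, which gives a natural extension of the constant and periodic choices in (1.2).

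**Definition 1.2.** The problem is *odd* if $C=-C$ and $A,S_1,\dots,S_N$ are odd. In that case $0\in F$. It is *linear* if $C=H$ and these mappings are linear.

**Definition 1.3.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\omega\in\mathbb R^d$. A sequence $\{f(n\omega)\}$, where $f$ is a function on $\mathbb T^d$, is *quasi-periodic* with *frequency* $\omega$ and *profile* $f$. The *parameters* are $(\lambda_n,\alpha_n,\lambda_1^{(n)},\dots,\lambda_N^{(n)})$ for the parallel algorithm and $(\lambda_n,\alpha_n)$ for the cyclic one.

The *threshold* $s(\omega)$ is the infimum of those $s>0$ for which both algorithms converge strongly, for every odd problem and every $x_0$, whenever the parameters satisfy (1.3) and have frequency $\omega$ and a profile in the Hölder class $C^s$.

Let
$$\nu(\omega)=\sup\{\nu:\|q\omega\|_{\mathbb T}\le q^{-\nu}\text{ for infinitely many integers }q\ge1\}\in[1/d,\infty].$$
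For an irrational number, $\nu(\omega)+1$ is its irrationality exponent. In this paper we prove (Theorem 5.2) that
$$s(\omega)=1/\nu(\omega)\ \text{ for every }\omega\in\mathbb R,\qquad s(\omega)=d\ \text{ for almost every }\omega\in\mathbb R^d,$$
and
$$\frac{2^d}{ed}\le\sup_{\omega\in\mathbb R^d}s(\omega)\le5(d+2)3^d.$$
Thus, for odd problems with $C^\infty$ profiles, Theorem 1.1 holds with strong convergence and with no Diophantine condition. For one frequency, bounded variation of the profile is enough. The lower bounds hold for each algorithm separately, with linear mappings and with parameters arbitrarily close to constants.

**Notation:**

1. $\rightharpoonup$ denotes weak convergence, and $|\cdot|$ is the Euclidean norm.
2. $\|x\|_{\mathbb T}$ is the distance, in the maximum norm, from $x$ to the nearest integer point.
3. $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le cY$, with $c$ independent of the running indices and variables.

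## 2. Preliminaries

The first lemma is the usual way in which oddness is exploited.

**Lemma 2.1.** *If $C=-C$ and $T:C\to H$ is odd and monotone, then*
$$|\langle Tu,v\rangle+\langle Tv,u\rangle|\le\langle Tu,u\rangle+\langle Tv,v\rangle,\quad\forall u,v\in C.$$

*Proof.* Apply monotonicity to the pairs $(u,v)$ and $(u,-v)$. ∎

**Lemma 2.2** (Denjoy–Koksma; see [9]). *Let $f:\mathbb T\to\mathbb R$ have bounded variation, and let $q$ be the denominator of a continued fraction convergent of an irrational number $\omega$. Then*
$$\Big|\sum_{n=0}^{q-1}f(x+n\omega)-q\int_{\mathbb T}f\Big|\le\operatorname{Var}f,\quad\forall x\in\mathbb T.$$

For several frequencies we use the following substitute, which holds for every $\omega$.

**Lemma 2.3.** *Let $\omega\in\mathbb R^d$ and $\Lambda=\frac92(d+2)3^d$. For each integer $K\ge2$ there is an integer $q$ with $K\le q\lesssim K^\Lambda$ such that*
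$$\|q\,m\cdot\omega\|_{\mathbb T}\le(d+1)\max\{\|m\cdot\omega\|_{\mathbb T},1/q\}$$
*for all $m\in\mathbb Z^d$ with $|m|\le K/(d+2)$.*

*Proof.* We may assume $\omega\in[0,1)^d$. For $\mathbf m=(m_0,m)\in\mathbb Z^{d+1}$ put $\ell(\mathbf m)=m_0+m\cdot\omega$, and let $\mathcal K=\{\mathbf m:|\mathbf m|\le K\}$. Choose $b_d,b_{d-1},\dots,b_0$ in this order, so that $b_i$ minimizes $|\ell|$ on $\mathcal K\setminus\operatorname{span}\{b_{i+1},\dots,b_d\}$. The numbers $\eta_i=|\ell(b_i)|$ satisfy $1\ge\eta_0\ge\dots\ge\eta_d\ge0$.

Let $D=|\det(b_0,\dots,b_d)|$. By Cramer's rule and Hadamard's inequality, $1\le D\le K^{d+1}$, and each $\mathbf m\in\mathcal K$ has a representation
$$D\mathbf m=\sum_ic_ib_i,\qquad c_i\in\mathbb Z,\quad|c_i|\le K^{d+1}.\tag{2.1}$$
If $c_i\ne0$, then $\mathbf m\notin\operatorname{span}\{b_{i+1},\dots,b_d\}$, and so $\eta_i\le|\ell(\mathbf m)|$.

Put $B=K^{d+2}$ and $Q_0=1$. As long as $i\le d$ and $\eta_i>(BQ_i)^{-2}$, define $Q_{i+1}=Q_i\lceil B/\eta_i\rceil$. Let $j\le d+1$ be the index at which this process stops. The box principle gives an integer $1\le u\le Q_j$ with
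$$\|u\ell(b_i)\|_{\mathbb T}\le\eta_i/B\qquad(i<j).$$
Set $q=KDu$, so that $K\le q\le BQ_j$. For $i\ge j$ we have
$$\|u\ell(b_i)\|_{\mathbb T}\le Q_j(BQ_j)^{-2}\le1/(Bq).$$
Since $K|c_i|\le B$, (2.1) now gives $\|q\ell(\mathbf m)\|_{\mathbb T}\le(d+1)\max\{|\ell(\mathbf m)|,1/q\}$ on $\mathcal K$. If $|m|\le K/(d+2)$ and $m_0$ is an integer nearest to $-m\cdot\omega$, then $\mathbf m\in\mathcal K$. This proves the asserted inequality.

Finally, $Q_{i+1}\le2B^3Q_i^3$ for $i<j$. Hence $W_i=(2B^3)^{1/2}Q_i$ satisfies $W_{i+1}\le W_i^3$, and $q\le W_j\le(2B^3)^{3^{d+1}/2}\lesssim K^\Lambda$. ∎

For a sequence $h=\{h_n\}$ in a Euclidean space, define
$$\Delta_q(h)=\sup_{l\ge0}\ \max_{1\le j\le q}\Big|\sum_{n=l}^{l+j-1}(h_{n+q}-h_n)\Big|.$$
For a vector-valued function $f$ on $\mathbb T^d$, let $\Delta_q(f,\omega)=\sup_x\Delta_q(\{f(x+n\omega)\})$.

**Proposition 2.4.** *We have $\liminf_{q\to\infty}\Delta_q(f,\omega)<\infty$ in each of the following cases:*

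(a) *$d=1$ and $f$ has bounded variation;*

(b) *$f\in C^s$ with $1/\nu(\omega)<s\le1$;*

(c) *$f\in C^s$, and $\|m\cdot\omega\|_{\mathbb T}\ge c|m|^{-\tau}$ for all $m\in\mathbb Z^d\setminus\{0\}$, where $c>0$ and $d\le\tau<s$;*

(d) *$f\in C^s$ with $s\ge5(d+2)3^d$.*

*Proof.* (a) If $\omega$ is rational, take multiples of its denominator. Otherwise apply Lemma 2.2 to both sums on the right of the identity
$$\sum_{n=l}^{l+j-1}(h_{n+q}-h_n)=\sum_{n=0}^{q-1}h_{l+j+n}-\sum_{n=0}^{q-1}h_{l+n}.$$

(b) This follows from $\Delta_q(f,\omega)\lesssim q\|q\omega\|_{\mathbb T}^s$.

For (c) and (d), recall that $f\in C^s$ implies $\sum_{|m|\ge K}|\hat f(m)|^2\lesssim K^{-2s}$. As $s>d/2$, it follows that $\sum_{|m|\ge K}|\hat f(m)|\lesssim K^{d/2-s}$. Summing geometric progressions, we get
$$\Delta_q(f,\omega)\le2\pi\sum_{m\ne0}|\hat f(m)|\,\frac{\|q\,m\cdot\omega\|_{\mathbb T}}{\max\{\|m\cdot\omega\|_{\mathbb T},1/q\}}.\tag{2.2}$$

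(c) We use Rüssmann's argument [15]. The points $m\cdot\omega$ with $|m|\le2K$ are $c(4K)^{-\tau}$-separated modulo one, so $\sum_{0<|m|\le2K}\|m\cdot\omega\|_{\mathbb T}^{-2}\lesssim K^{2\tau}$. By the Cauchy–Schwarz inequality, the terms with $K\le|m|<2K$ contribute $O(K^{\tau-s})$ to (2.2), uniformly in $q$. Sum over $K=1,2,4,\dots$.

(d) For the integer $q\ge K$ of Lemma 2.3, (2.2) gives $\Delta_q(f,\omega)\lesssim1+K^{\Lambda+d/2-s}\lesssim1$. Let $K\to\infty$. ∎

## 3. Parallel-extragradient Algorithm

The next lemma serves both algorithms. As in [2], we compare the orbit with a shift of itself. Here the shifted orbit has different parameters, and $\Delta_q$ controls the resulting error.

**Lemma 3.1.** *Consider (1.2)–(1.3) for an odd problem. Suppose that the nonzero weights are bounded away from zero, and that for some integer $p$ each $S_i$ has a nonzero weight at least once in any $p$ consecutive steps. Put*
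$$h_n=(h_{0,n},\dots,h_{N,n})=\big(\lambda_n,(1-\alpha_n)\lambda_1^{(n)},\dots,(1-\alpha_n)\lambda_N^{(n)}\big).$$
*If $\liminf_{q\to\infty}\Delta_q(h)<\infty$, then $\{x_n\}$ and $\{y_n\}$ converge strongly to the same point of $F$.*

*Proof.* Write $B_i=I-S_i$. The proof has four steps.

**Step 1.** *Estimates for one iteration.* We have
$$g_{0,n}:=(x_n-t_n)/\lambda_n=Ay_n+\zeta_n,$$
where $\zeta_n$ is normal to $C$ at $t_n$. As $C=-C$,
$$|\langle\zeta_n,v\rangle|\le\langle\zeta_n,t_n\rangle,\quad\forall v\in C.\tag{3.1}$$
The definition of $y_n$ gives $\langle x_n-\lambda_nAy_n-y_n,t_n-y_n\rangle\le bk\|x_n-y_n\|\|t_n-y_n\|$. Expanding $\|x_n\|^2-\|t_n\|^2=\|x_n-t_n\|^2+2\lambda_n\langle g_{0,n},t_n\rangle$, we obtain
$$\begin{aligned}\|x_n\|^2-\|t_n\|^2\ge{}&2\lambda_n\langle Ay_n,y_n\rangle+2\lambda_n\langle\zeta_n,t_n\rangle\\&+(1-bk)\big(\|x_n-y_n\|^2+\|y_n-t_n\|^2\big).\end{aligned}\tag{3.2}$$
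By (1.1) and the convexity of $\|\cdot\|^2$,
$$\|t_n\|^2-\|x_{n+1}\|^2\ge\frac{2(1-\alpha_n)(\alpha_n-\kappa)}{1-\kappa}\sum_{i=1}^N\lambda_i^{(n)}\langle B_it_n,t_n\rangle.\tag{3.3}$$
All terms on the right are nonnegative. Thus $\|x_n\|$ is nonincreasing, and the numbers $r_n=(\|x_n\|^2-\|x_{n+p}\|^2)^{1/2}$ are square summable.

For $i\ge1$ let $g_{i,n}=B_it_{n'}$, where $n'$ is the first index $\ge n$ with $\lambda_i^{(n')}\ne0$. Then
$$x_{n+1}=x_n-\sum_{i=0}^Nh_{i,n}g_{i,n}.\tag{3.4}$$
By (1.1), (3.2) and (3.3), the vectors $g_{i,n}$, $x_{n+1}-x_n$, $y_n-x_n$, $t_n-x_n$ and $t_{n'}-x_n$ have norm $O(r_n)$. The numbers $\langle Ay_n,y_n\rangle$, $\langle\zeta_n,t_n\rangle$ and $\langle B_it_{n'},t_{n'}\rangle$ are $O(r_n^2)$.

Apply Lemma 2.1 to $A$ at $y_n,y_l$ and to $B_i$ at $t_{n'},t_{l'}$, and use (3.1) for the normal vectors. Replacing these points by $x_n,x_l$ in the second slots of the inner products costs $O(r_nr_l)$. Therefore
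$$|\langle g_{i,n},x_l\rangle+\langle g_{i,l},x_n\rangle|\lesssim r_n^2+r_l^2\qquad(0\le i\le N;\ n,l\ge0).\tag{3.5}$$

**Step 2.** *We have $x_n\rightharpoonup z$ for some $z\in F$.* This is the argument of [6]. By [6, (3.4)], $\|x_n-u\|$ is nonincreasing for each $u\in F$. By Step 1 and Lipschitz continuity, $B_ix_n\to0$, so every weak cluster point $z$ is a common fixed point by demiclosedness. For $v\in C$, the inequality $\langle\zeta_n,v-t_n\rangle\le0$ yields
$$\langle Av,v-y_n\rangle\ge\langle Ay_n,v-y_n\rangle\ge-o(1).$$
Hence $\langle Av,v-z\rangle\ge0$, and $z\in\Omega$ by Minty's lemma. Opial's lemma gives the claim.

**Step 3.** *Comparison with a shifted orbit.* Fix $q\ge1$ and put
$$\Gamma_n=\langle x_n,x_{n+q}\rangle,\qquad\psi_n=\big(\langle g_{i,n},x_{n+q}\rangle\big)_{i=0}^N,\qquad R_n=r_n^2+r_{n+1}^2+r_{n+q}^2.$$
The constants below do not depend on $q$. From (3.4) and (3.5),
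$$\Gamma_{n+1}-\Gamma_n=(h_{n+q}-h_n)\cdot\psi_n+O(R_n).\tag{3.6}$$
Clearly $|\psi_n|\lesssim r_n$. Two applications of (3.5) give
$$\langle g_{i,n+1}-g_{i,n},x_{n+q}\rangle=-\langle g_{i,n+q},x_{n+1}-x_n\rangle+O(R_n),$$
and so $|\psi_{n+1}-\psi_n|\lesssim R_n$. On a block $I=\{j,\dots,j+q-1\}$, the maximum of $|\psi_n|$ is at most its mean plus its variation. Summation by parts in (3.6) therefore gives
$$|\Gamma_{j+q}-\Gamma_j|\lesssim(1+\Delta_q(h))\sum_{n\in I}\Big(\frac{r_n}q+R_n\Big).\tag{3.7}$$

**Step 4.** *We have $x_n\to z$.* Let $\varepsilon_l^2=\sum_{n\ge l}r_n^2$, and consider the $q$ consecutive blocks of length $q$ that start at $l$. The sum of $r_n$ over all of them is at most $q\varepsilon_l$. Hence one of them, starting at $j$ say, has $\sum_{n\in I}r_n\le\varepsilon_l$, and so $\|x_{j+q}-x_j\|\lesssim\varepsilon_l$.

Adding (3.7) over the preceding blocks gives $|\Gamma_j-\Gamma_l|\lesssim(1+\Delta_q(h))\varepsilon_l$. Since $\|x_n\|^2$ varies by at most $\varepsilon_l^2$ for $n\ge l$,
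$$\|x_{l+q}-x_l\|^2\le\|x_{j+q}-x_j\|^2+2\varepsilon_l^2+2|\Gamma_j-\Gamma_l|\lesssim(1+\Delta_q(h))\varepsilon_l.$$
Let $q\to\infty$ along a sequence on which $\Delta_q(h)$ is bounded. Weak lower semicontinuity of the norm gives $\|z-x_l\|^2\lesssim\varepsilon_l\to0$. Also $y_l-x_l\to0$. ∎

**Theorem 3.1.** *Let the problem be odd and let (1.3) hold. Suppose that the parameters of the parallel-extragradient algorithm are quasi-periodic, with a profile and a frequency satisfying one of the conditions* (a)–(d) *of Proposition 2.4. Then $\{x_n\}$ and $\{y_n\}$ converge strongly to the same point of $F$.*

*Proof.* The class $C^s$ and the class of functions of bounded variation are algebras. So Proposition 2.4 applies to the profile of $\{h_n\}$, and Lemma 3.1 gives the result. ∎

**Corollary 3.1.** *Let $A:H\to H$ be odd, monotone and $k$-Lipschitz continuous, and let $S_1,\dots,S_N$ be resolvents of odd maximal monotone operators. With parameters as in Theorem 3.1 and $\kappa=0$, the parallel-extragradient algorithm converges strongly to a common zero of $A$ and these operators.*

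*Proof.* The resolvents are odd and nonexpansive, and their fixed points are the zeros of the operators. ∎

## 4. Cyclic-extragradient Algorithm

**Theorem 4.1.** *Let the problem be odd and let (1.3) hold. Suppose that $(\lambda_n,\alpha_n)=f(n\omega)$, where $f$ and $\omega$ satisfy one of the conditions* (a)–(d) *of Proposition 2.4. Then the sequences $\{x_n\}$ and $\{y_n\}$ of the cyclic-extragradient algorithm converge strongly to the same point of $F$.*

*Proof.* An interval of at most $Nq$ integers meets each residue class modulo $N$ in at most $q$ terms. On each class the nonzero coordinates of $h_n$ are $\lambda_n$ and $1-\alpha_n$, in fixed positions. Hence
$$\Delta_{Nq}(h)\le N\Delta_q(f,N\omega).$$
Each of (a)–(d) persists when $\omega$ is replaced by $N\omega$. Apply Proposition 2.4 and Lemma 3.1. ∎

The cyclic order may also be replaced by the order generated by any irrational rotation.

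**Corollary 4.1.** *Partition $\mathbb T$ into arcs $I_1,\dots,I_N$ of positive length, and let $\omega$ be irrational. In (1.2), put $\lambda_i^{(n)}=1$ when $n\omega\in I_i$, and take constant $\lambda_n,\alpha_n$ satisfying (1.3). Then, for every odd problem, $\{x_n\}$ converges strongly to a point of $F$.*

*Proof.* The rotation visits each arc with bounded gaps, and the profile of $\{h_n\}$ is a step function. Apply Proposition 2.4(a) and Lemma 3.1. ∎

## 5. Failure of Strong Convergence

We first construct a weakly null curve on the unit sphere of $L^2(\mathbb R^2)$. A bump travels to the right and crosses a sequence of vertical strips. In each strip it resonates with one oscillation of the parameters and is stretched in the direction of travel, which lowers its speed in $L^2$. The idea is suggested by the time lens of optics [11].

**Lemma 5.1.** *Let $1<\rho<2$ and $0<\gamma<(2-\rho)/\rho$. Let $\xi_j>0$ satisfy $\log(1/\xi_j)=(1+o(1))\rho^j$, and put*
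$$\delta_j=\xi_j^\gamma,\qquad\theta(t)=\sum_{j\ge J}\delta_j\cos\xi_jt.$$
*For every sufficiently large $J$ there are skew-symmetric operators $V_0,V_1$ on $C_c^\infty(\mathbb R^2)\subset L^2(\mathbb R^2)$ and a smooth solution $u(t)\in C_c^\infty(\mathbb R^2)$, $t\ge0$, of*
$$u'=(V_0+\theta(t)V_1)u\tag{5.1}$$
*such that $\|u(t)\|=1$, $u(t)\rightharpoonup0$ as $t\to\infty$, and the numbers*
$$r_n=\sup_{n\le t\le n+1}\big(\|V_0u(t)\|+\|V_1u(t)\|\big)$$
*are square summable.*

*Proof.* Put
$$T_j=\frac1{\delta_j\xi_j},\qquad\tau_j=\frac{2^{-j}}{\xi_j},\qquad M_j=\tau_{j-1}\tau_j,\qquad\sigma_J=0,\qquad\sigma_{j+1}=\sigma_j+3T_j.$$
Since $\rho(1+\gamma)<2$,
$$\sum_jT_j/\tau_{j-1}^2<\infty.\tag{5.2}$$
Take $J$ so large that $\delta_j$, $\tau_{j-1}/\tau_j$ and $\tau_j/T_j$ are at most $8^{-j}$ for $j\ge J$. The implied constants below depend on neither $j$ nor $J$, and we increase $J$ when needed.

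**Step 1.** *The resonance.* Fix $\chi\in C_c^\infty(1,2)$ with $\int\chi=2$. For $\sigma_j\le t\le\sigma_{j+1}$ define
$$\phi_j(x)=\chi\Big(\frac{x-\sigma_j}{T_j}\Big)\sin\xi_jx,\qquad\Psi_j(t,z)=\int_{\sigma_j}^t\theta(v)\phi_j(v+z)\,dv,$$
and let $\Phi_j=\Psi_j(\sigma_{j+1},\cdot)$. Write each product $\cos(\xi_iv)\sin(\xi_j(v+z))$ as a sum of two sines. Exactly one term does not oscillate in $v$, and separating it gives
$$\Psi_j(t,z)=\frac{\sin\xi_jz}{2\xi_j}\int_{z/T_j}^{(t+z-\sigma_j)/T_j}\chi+E_j(t,z).$$
Every other term has frequency at least $\frac12\max\{\xi_i,\xi_j\}$ in absolute value. Differentiation in $z$ produces factors $\xi_j$ or $1/T_j\le\xi_j$. Since $0<\gamma<1$, one integration by parts in $v$ shows that
$$|\partial_z^lE_j|\lesssim\xi_j^l\sum_{i\ge J}\frac{\delta_i}{\max\{\xi_i,\xi_j\}}\lesssim\delta_j\xi_j^{l-1}\qquad(l=0,1,2).$$
For $|z|\le5\tau_j$ the main term of $\Phi_j(z)$ is $\xi_j^{-1}\sin\xi_jz$. On this interval we therefore have
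$$|\partial_z\Psi_j|\lesssim1,\qquad\frac{|\Phi_j(0)|}{\tau_j}+|\Phi_j'(z)-1|+\tau_j|\Phi_j''(z)|\lesssim4^{-j}.\tag{5.3}$$

**Step 2.** *The operators.* By (5.3), $\Phi_j$ is increasing on $[-4\tau_j,4\tau_j]$, and its image there contains $[-3\tau_j,3\tau_j]$. Choose a smooth $\vartheta:\mathbb R\to[-3,3]$ that is the identity on $[-2,2]$ and has $|\vartheta'|\le1$. Put
$$G_j(y)=\Phi_j^{-1}\big(\tau_j\vartheta(\tau_{j-1}y)\big).$$
Then $|G_j|\le4\tau_j$, $|G_j'|\le2M_j$, and
$$\Phi_j(G_j(y))=M_jy\qquad(|y|\le2/\tau_{j-1}).\tag{5.4}$$
With coordinates $(x,y)$ on $\mathbb R^2$, define
$$V_0=-\partial_x,\qquad V_1=\sum_{j\ge J}\frac{\phi_j(x+G_j(y))}{M_j}\big(\partial_y-G_j'(y)\partial_x\big).$$
The $j$th term is supported in the strip $\sigma_j+T_j/2<x<\sigma_{j+1}-T_j/2$. Both vector fields are smooth and divergence free, so $V_0$ and $V_1$ are skew-symmetric.

**Step 3.** *Passage through one strip.* Fix $U_J\in C_c^\infty(\mathbb R^2)$ of norm one, supported in the unit disc. Write $c=x-t$. We construct $u$ inductively so that
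$$u(\sigma_j)=U_j(c/\tau_{j-1},\tau_{j-1}y),$$
where $U_j$ has norm one, is supported in the disc of radius $2$, and satisfies $\|\nabla U_j\|\le2\|\nabla U_J\|$.

For $\sigma_j\le t\le\sigma_{j+1}$ use the area-preserving coordinates $(z,y)$ with $z=c+G_j(y)$, and let $\tilde u$ denote $u$ in these coordinates. Define
$$\tilde u(t,z,y)=\tilde u\big(\sigma_j,z,y+\Psi_j(t,z)/M_j\big).\tag{5.5}$$
This preserves the norm. It solves $\partial_t\tilde u=M_j^{-1}\theta(t)\phi_j(t+z)\partial_y\tilde u$, which is (5.1) with only the $j$th term of $V_1$.

On the support we have $|z|\le5\tau_j$, and hence $|c|\le9\tau_j$. For $t\le\sigma_j+T_j/2$ we have $\Psi_j=0$ there, so that $|c|\le2\tau_{j-1}$. Thus the support of $u(t)$ lies in
$$\sigma_j-2\tau_{j-1}\le x\le\sigma_{j+1}+9\tau_j.\tag{5.6}$$
It meets no other strip, and so (5.1) holds.

Between the times $\sigma_j$ and $\sigma_{j+1}$, the function is transported by an area-preserving diffeomorphism $(c,y)\mapsto(c^*,y^*)$. For $|y|\le2/\tau_{j-1}$, (5.4) shows that
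$$y^*=\frac{\Phi_j(G_j(y))-\Phi_j(G_j(y)+c)}{M_j},\qquad c^*=c+G_j(y)-G_j(y^*).$$
Let $F_j$ be this map in the variables $(X,Y)=(c/\tau_{j-1},\tau_{j-1}y)$ and $(X^*,Y^*)=(c^*/\tau_j,\tau_jy^*)$. Then $F_j(0)=0$. On the disc of radius $2$, (5.3) gives
$$\partial_XY^*=-\Phi_j'(z)=-1+O(4^{-j}),\qquad|\partial_YY^*|\lesssim\tau_j\max_{|z|\le5\tau_j}|\Phi_j''(z)|\lesssim4^{-j}.$$
The functions $c/\tau_j$ and $G_j(y^*)/\tau_j$ have gradients $O(\tau_{j-1}/\tau_j)$ with respect to $(X,Y)$, while $\partial_Y(G_j(y)/\tau_j)=1/\Phi_j'(G_j(y))$. Consequently
$$F_j'=\begin{pmatrix}0&1\\-1&0\end{pmatrix}+O(4^{-j}).$$
In passing from $U_j$ to $U_{j+1}=U_j\circ F_j^{-1}$, the radius of the support and the norm of the gradient thus grow by factors at most $1+O(4^{-j})$. For large $J$ the product of all these factors is less than $2$. This closes the induction.

**Step 4.** *Conclusion.* At time $\sigma_j$,
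$$\|\partial_z\tilde u\|\lesssim1/\tau_{j-1},\qquad\|\partial_y\tilde u\|\lesssim\tau_{j-1}+M_j/\tau_{j-1}\lesssim\tau_j.$$
By (5.3) and (5.5), for $\sigma_j\le t\le\sigma_{j+1}$,
$$\|V_0u(t)\|+\|V_1u(t)\|\lesssim\frac1{\tau_{j-1}}+\frac{\tau_j}{M_j}=\frac2{\tau_{j-1}}.$$
Hence $\sum r_n^2<\infty$ by (5.2). The supports leave every compact set by (5.6), so $u(t)\rightharpoonup0$. ∎

**Definition 5.1.** Let $1<\rho<2$ and $w>0$. A *$(\rho,w)$-chain* for $\omega\in\mathbb R^d$ is a sequence $m_j\in\mathbb Z^d$ such that, as $j\to\infty$,
$$\log\frac1{\|m_j\cdot\omega\|_{\mathbb T}}=(1+o(1))\rho^j,\qquad\log|m_j|\le(1+o(1))\frac{\rho^j}w.$$

**Theorem 5.1.** *Let $\omega$ have a $(\rho,w)$-chain, and let $0<s<w(2-\rho)/\rho$. Fix $k>0$, $\lambda\in(0,1/k)$ and $\bar\alpha\in(0,1)$. There is $f\in C^s(\mathbb T^d)$, of arbitrarily small $C^s$ norm, with the following property. Put $\theta_n=f(n\omega)$ and $\lambda_n=\lambda$, and consider either of these cases:*

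(i) *$N\ge1$, $\alpha_n=\bar\alpha-\theta_n$, and the weights are arbitrary;*

(ii) *$N\ge2$, $\alpha_n=\bar\alpha$, and $\lambda_1^{(n)}=\frac12+\theta_n$.*

*Then there are a linear problem on $\ell^2$, with $\|A\|\le k$ and all $S_i$ firmly nonexpansive, and a point $x_0$, such that the sequence $\{x_n\}$ of (1.2) has no strongly convergent subsequence. In case* (ii) *one can take $A=0$.*

*Proof.* **Step 1.** *The profile.* Changing the signs of some $m_j$, we may assume that $\xi_j=2\pi\|m_j\cdot\omega\|_{\mathbb T}$ is congruent to $2\pi m_j\cdot\omega$ modulo $2\pi$. Choose $\gamma$ with $s/w<\gamma<(2-\rho)/\rho$, apply Lemma 5.1, and put
$$f(x)=\sum_{j\ge J}\delta_j\int_0^1\cos(2\pi m_j\cdot x+\xi_jt)\,dt.$$
Then $\theta_n=\int_n^{n+1}\theta(t)\,dt$. Moreover $\|f\|_{C^s}\lesssim\sum_{j\ge J}\delta_j|m_j|^s$, which tends to zero as $J\to\infty$. Fix a large $J$. In particular, (1.3) holds with $\kappa=0$.

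**Step 2.** *Passage to bounded operators.* The operator $v\mapsto(V_0v,V_1v)$ is closable, because its adjoint is densely defined. Let $D$ be the absolute value of its closure. Then $V_0,V_1$ extend to skew-symmetric operators on the domain of $D$, and
$$\|Dv\|^2=\|V_0v\|^2+\|V_1v\|^2.$$
For $\varepsilon>0$, to be fixed below, let $\Pi$ be the spectral projection of $D$ for $[0,\varepsilon]$, and let $H$ be its range. The operators $W_i=\Pi V_i|_H$ are skew-adjoint on $H$, with $\|W_iv\|\le\|Dv\|\le\varepsilon\|v\|$.

Put $v_n=\Pi u(n)$. Then $\|Dv_n\|\le r_n$ and $\|u(n)-v_n\|\le r_n/\varepsilon$. So $\|v_n\|\to1$ and $v_n\rightharpoonup0$, and in particular $H$ is isometric to $\ell^2$. Also $\|u(t)-v_n\|\lesssim r_n$ on $[n,n+1]$. For $y\in H$, (5.1) and skew-symmetry give
$$\begin{aligned}&\langle v_{n+1}-v_n-(W_0+\theta_nW_1)v_n,y\rangle\\&\qquad=-\int_n^{n+1}\langle u(t)-v_n,(V_0+\theta(t)V_1)y\rangle\,dt=O(r_n\|Dy\|).\end{aligned}\tag{5.7}$$

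**Step 3.** *The linear problem.* Let $\mu=1-\bar\alpha$ and define
$$\begin{aligned}&K_1=(\mu W_1-W_0)/\lambda,&&K_2=-W_1&&\text{in case (i)},\\&K_1=-(W_0+\tfrac12W_1)/\mu,&&K_2=-(W_0-\tfrac12W_1)/\mu&&\text{in case (ii)}.\end{aligned}$$
Choose $c>0$, independent of $\varepsilon$, with $\|K_iv\|^2\le\frac c4\|Dv\|^2$, and put $B_i=K_i+cD^2$ on $H$. If $4c\varepsilon^2\le1$, then
$$\max\{\|B_iv\|^2,\|B_i^*v\|^2\}\le c\|Dv\|^2=\langle B_iv,v\rangle.\tag{5.8}$$
Thus $B_i$ is monotone, $I-B_i$ is firmly nonexpansive, and $\|B_i\|\le\varepsilon\sqrt c$.

In case (i) take $A=B_1$ and $S_i=I-B_2$ for all $i$. In case (ii) take $A=0$, $S_1=I-B_1$ and $S_i=I-B_2$ for $i\ge2$. Then (1.2) reads $x_{n+1}=L_nx_n$, where
$$\begin{aligned}L_n&=(I-(\mu+\theta_n)B_2)(I-\lambda B_1+\lambda^2B_1^2)&&\text{in case (i)},\\L_n&=I-\mu(\tfrac12+\theta_n)B_1-\mu(\tfrac12-\theta_n)B_2&&\text{in case (ii)}.\end{aligned}$$
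Fix $\varepsilon$ so small that also $\|B_1\|\le k$ and $\|L_n-I\|<1$ for all $n$. Each $L_n$ is then invertible.

In both cases $L_n-I-W_0-\theta_nW_1$ is a linear combination, with bounded coefficients, of $D^2$ and of products of two or three of the $B_i$. By (5.7) and (5.8), the vectors $z_n=v_{n+1}-L_nv_n$ satisfy
$$|\langle z_n,y\rangle|\lesssim r_n\|Dy\|\quad(y\in H),\qquad\|z_n\|\lesssim r_n.\tag{5.9}$$

**Step 4.** *An orbit close to $\{v_n\}$.* Perform the $n$th step from an arbitrary $y\in H$, and let $t$ be the resulting extragradient point. By (3.2), (3.3) and (5.8),
$$\|y-t\|^2+\|Dt\|^2\lesssim\|y\|^2-\|L_ny\|^2.$$
Hence $\|L_ny\|^2\le\|y\|^2-c'\|Dy\|^2$ for some $c'>0$. Also $\|DL_ny\|\le\|Dy\|+\varepsilon\|L_ny-y\|\lesssim\|Dy\|$.

For any orbit $\{x_n\}$, the differences $e_n=v_n-x_n$ satisfy $e_{n+1}=L_ne_n+z_n$. By (5.9),
$$\|e_{n+1}\|^2\le\|e_n\|^2-c'\|De_n\|^2+O(r_n\|De_n\|+r_n^2)\le\|e_n\|^2+c''r_n^2,$$
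where $c''$ does not depend on the orbit. Choose $l$ with $c''\sum_{n\ge l}r_n^2\le1/16$, and use invertibility to choose $x_0$ with $x_l=v_l$. Then $\|x_n-v_n\|\le1/4$ for $n\ge l$.

A strong cluster point of $\{x_n\}$ would have norm at most $1/4$, because $v_n\rightharpoonup0$. It would also have norm at least $3/4$, because $\|v_n\|\to1$. So there is none. ∎

It remains to find chains. Part (i) below is a form of the classical transference principle [5, Chapter V]. The recurrence in (ii) is of the type used in Brun's continued fraction algorithm, and its geometric growth pattern is familiar from the study of uniform Diophantine exponents [13].

**Lemma 5.2.** *Let $1<\rho<2$.*

(i) *If $0<w<1/\nu(\omega)$, then $\omega$ has a $(\rho,w)$-chain.*

(ii) *Some $\omega\in\mathbb R^d$ has a $(\rho,w)$-chain with $w=\rho+\rho^2+\dots+\rho^d$.*

*Proof.* (i) Choose $\nu'>\nu(\omega)$ and $w'$ with $w<w'<1/\nu'$. Then $\|q\omega\|_{\mathbb T}\gtrsim|q|^{-\nu'}$ for all integers $q\ne0$. For small $\xi>0$ put $K=\lceil\xi^{-1/w}\rceil$. Let $m$ be the sum of $L$ independent random vectors, each uniform on $\{0,\dots,K-1\}^d$, where $L$ is fixed with $L(1-w'\nu')\ge2w$. For $1\le|q|\le K^{w'}$,
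$$|\mathbb E\,e^{2\pi iq\,m\cdot\omega}|\le(K\|q\omega\|_{\mathbb T})^{-L}\lesssim\xi^2.$$
Take $g\in C_c^\infty(1,2)$ with $\int g=1$, and let $g_\xi$ be the periodization of $\xi^{-1}g(\cdot/\xi)$. Its Fourier coefficients are $\hat g(q\xi)$. Their absolute sum is $O(1/\xi)$. The part with $|q|>K^{w'}$ is $o(1)$ as $\xi\to0$, because $\hat g$ decays rapidly and $w'>w$. Hence $\mathbb E\,g_\xi(m\cdot\omega)=1+o(1)$.

So, for small $\xi$, some $m$ with $|m|\lesssim\xi^{-1/w}$ satisfies $\xi<\|m\cdot\omega\|_{\mathbb T}<2\xi$. Take $\xi=e^{-\rho^j}$.

(ii) Put $c_j=\lceil e^{(\rho-1)\rho^j}\rceil$. There is a positive sequence with $\eta_0=1$ and
$$\eta_j=c_j\eta_{j+1}+\eta_{j+d+1},\qquad c_j\le\eta_j/\eta_{j+1}\le c_j+1\qquad(j\ge0).$$
Indeed, set $\eta_j=1$ for $j\ge L$ and solve the recurrence backwards. The result is nonincreasing, so the inequalities hold for $j<L$. Normalize $\eta_0$ to one and take a diagonal limit as $L\to\infty$. The inequalities give $\log(1/\eta_j)=\rho^j+O(j)$.

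Let $\omega=(\eta_1,\dots,\eta_d)$. Let $m_0=0$, let $m_1,\dots,m_d$ be the standard basis vectors, and put
$$m_{j+d+1}=m_j-c_jm_{j+1}.$$
Then $m_j\cdot\omega\equiv\eta_j\pmod1$ for all $j$. Since $1+c_j\le3e^{(\rho-1)\rho^j}$ and $(\rho-1)w+\rho=\rho^{d+1}$, induction gives $|m_j|\le3^je^{\rho^j/w}$. ∎

**Theorem 5.2.** *The threshold of Definition 1.3 has the following properties.*

(i) *For every $\omega\in\mathbb R^d$, $s(\omega)\ge1/\nu(\omega)$. Equality holds if $d=1$ or $\nu(\omega)>1$.*

(ii) *For almost every $\omega\in\mathbb R^d$, $s(\omega)=d$.*

(iii) *The number $s_d=\sup_{\omega\in\mathbb R^d}s(\omega)$ satisfies*
$$\max_{1\le\rho\le2}(2-\rho)(1+\rho+\dots+\rho^{d-1})\le s_d\le5(d+2)3^d.$$
*Moreover $s_1=1$, $s_d>d$ for $d\ge4$, and $s_d\ge2^d/(ed)$ for all $d$.*

*These assertions remain true if Definition 1.3 is restricted to linear problems, to one of the two algorithms, and to any fixed $N\ge1$.*

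*Proof.* (i) The lower bound follows from Theorem 5.1 and Lemma 5.2(i), on letting $\rho\downarrow1$ and $w\uparrow1/\nu(\omega)$. The upper bound follows from Theorems 3.1 and 4.1. Use condition (b) if $\nu(\omega)>1$, and condition (a) if $d=1$ and $\nu(\omega)=1$.

(ii) By the Borel–Cantelli lemma, almost every $\omega$ has $\nu(\omega)=1/d$ and satisfies the inequality in condition (c) for every $\tau>d$. Combine (i) with Theorems 3.1 and 4.1.

(iii) The upper bound is given by condition (d). The lower bound follows from Theorem 5.1, Lemma 5.2(ii) and continuity in $\rho$. Parts (i) and (ii) give $s_1=1$.

At $\rho=1$ the polynomial in the lower bound has value $d$ and derivative $d(d-3)/2$, so $s_d>d$ for $d\ge4$. For $d\ge2$, its value at $\rho=2-2/d$ is at least
$$\frac2d\Big(2-\frac2d\Big)^{d-1}\ge\frac{2^d}{ed}.$$

The last assertion holds because the example in Theorem 5.1(i) is linear and works for every $N$ and all weights. ∎

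**Remark 5.1.** For $\omega=\sqrt2$, every Lipschitz profile with admissible parameters gives strong convergence for all odd problems. For each $s<1$, some $C^s$ profile gives only weak convergence for a linear problem. For a Liouville frequency, every positive Hölder exponent suffices.

**Remark 5.2.** We have not determined the exact value of $s_d$ for $d\ge2$, nor the base of its exponential growth, which our bounds place between $2$ and $3$. The behavior at $s=s(\omega)$ is also left open, except when $d=1$ and $\nu(\omega)=1$.
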